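\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\scalpr}[2]{\langle#1,#2\rangle}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\AR}{\forall\mathbb R}
\newcommand{\AER}{\forall\exists\mathbb R}

\begin{document}

\title{The Complexity of Second-Order Invexity\\ in Quadratic Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask whether second-order Kuhn-Tucker invexity of a vector problem can be reduced to first-order invexity of another problem. We answer by determining the complexity of recognizing KT-invex, KT-pseudoinvex-I and KT-pseudoinvex-II problems of both orders with quadratic data. If the number of objectives and constraints is bounded, then the first-order classes are recognizable in polynomial time, but the second-order ones are complete for the universal theory of the reals $\AR$, already for six objectives and no constraints. If this number is not bounded, then the first-order classes are $\AR$-complete and the second-order ones are $\AER$-complete. In both cases the second order costs exactly one block of real quantifiers. With one more objective, the lower bounds hold on a compact convex set defined by four constraints.
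\end{abstract}

\section{Introduction}

Invexity describes the problems in which the necessary optimality conditions are also sufficient. To use it on a given problem, one must be able to recognize it.

We study this task for the problem
\medskip

Minimize$\quad f(x)\quad$subject to$\quad x\in\R^s,\; g(x)\leqq0$,\hfill (P)
\medskip

\noindent
where $f:\R^s\to\R^n$ and $g:\R^s\to\R^m$. Its feasible set is denoted by $S$. We call (P) \emph{quadratic} if all $f_i$ and $g_j$ are polynomials of degree at most two with rational coefficients, written in binary. The number of variables $s$ is always part of the input.

KT-invex scalar problems are due to Martin \cite{mar85}. The vector classes of KT-invex, KT-pseudoinvex-I and KT-pseudoinvex-II problems come from \cite{ara08,osu99,osu98}. Ivanov defined larger, second-order classes, first for scalar problems \cite{iva11} and then for vector ones \cite{iva13}. In \cite[Example 2]{iva13} he gave a problem which is KT-pseudoinvex-I of second order but not of first order. He observed that it becomes KT-pseudoinvex-I of first order when the squares of the variables are taken as new variables. This observation suggests two questions:

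1) Is there an efficient reformulation of (P) which is first-order invex exactly when (P) is second-order invex?

2) Can the two kinds of invexity be recognized efficiently, at least when there are only a few objectives and constraints?

We answer both questions by proving the following classification of quadratic problems. It is the same for KT-invexity, KT-pseudoinvexity-I and KT-pseudoinvexity-II.

\begin{center}
\begin{tabular}{l|c|c}
 & first order & second order\\ \hline
$n+m\leqq c$, with $c\geqq6$ fixed & polynomial time & $\AR$-complete\\
$n+m$ arbitrary & $\AR$-complete & $\AER$-complete
\end{tabular}
\end{center}

\noindent
Here $\AR$ and $\AER$ are the real analogs of coNP and $\Pi_2^p$, and they contain these classes. All lower bounds hold with $m=0$.

The closest earlier results concern scalar problems. Murty and Kabadi \cite{mk87} proved that testing local optimality in quadratic programming is NP-hard. Ahmadi, Olshevsky, Parrilo and Tsitsiklis \cite{aopt13} proved the same for convexity, pseudoconvexity and quasiconvexity of quartic polynomials. Ahmadi and Zhang \cite{az1,az2} proved it for the existence of critical points of cubics, of second-order points of quartics, and of local minimizers of quadratic programs. Bestuzheva and Hijazi \cite{bh19} gave conditions for KT-invexity which are sufficient in dimension two.

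These hardness results need either degree at least three or many constraints. Systems with a bounded number of quadratic functions are tractable by the theorems of Barvinok \cite{bar93} and of Grigoriev and Pasechnik \cite{gp05}. We show that this tractability extends to first-order invexity but, unless $\mathsf P=\ER$, not to second-order invexity. Our constructions exploit the fact that the multipliers in the second-order conditions may depend on the critical direction (see Ben-Tal \cite{ben80}). To our knowledge, the complexity of the classes in \cite{iva13} has not been studied before.

Section \ref{s2} contains the definitions and the known results that we use. In Section \ref{s3} we treat the first order. In Section \ref{s4} we construct quadratic problems with prescribed second-order stationary points. We apply this construction to six objectives in Section \ref{s5}, and to arbitrarily many in Section \ref{s6}, where we answer the first question. In Section \ref{s7} we pass to compact convex feasible sets and to scalar problems.

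\section{Descent Pairs and Decision Problems over the Reals}\label{s2}

For vectors, $x<y$ and $x\leqq y$ are understood componentwise, and $x\le y$ means $x\leqq y$, $x\ne y$. We write $e=(1,\ldots,1)$, $\Lambda=\{\lambda\geqq0\mid\scalpr{\lambda}{e}=1\}$ and $A(x)=\{j\mid g_j(x)=0\}$. The Euclidean norm is $|\cdot|$. For a polynomial $h$ we put
\[
h''(x,d)=\scalpr{d}{\nabla^2h(x)d},\qquad \Delta h(x;d,\eta)=\nabla h(x)\eta+h''(x,d).
\]
We write $\Delta h$ when the arguments are clear.

A direction $d$ is \emph{critical} at $x\in S$ if $\nabla f(x)d\leqq0$ and $\nabla g_j(x)d\leqq0$ for $j\in A(x)$. A \emph{multiplier} at $x\in S$ is a pair $\lambda\in\Lambda$, $\mu\geqq0$ such that
\begin{equation}\label{kt}
\sum_{i=1}^n\lambda_i\nabla f_i(x)+\sum_{j=1}^m\mu_j\nabla g_j(x)=0,\qquad\mu_jg_j(x)=0,\; j=1,\ldots,m.
\end{equation}
The point $x$ is a \emph{KT point} (of first order) if it has a multiplier. It is a \emph{second-order KT point} if for every critical $d$ it has a multiplier with $\scalpr{\lambda}{f''(x,d)}+\scalpr{\mu}{g''(x,d)}\geqq0$.

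\begin{definition}
A pair $(d,\eta)\in\R^s\times\R^s$ is called admissible at $x\in S$ if $d$ is critical and $\Delta g_j(x;d,\eta)\leqq0$ for $j\in A(x)$. It is called a descent pair if in addition $\Delta f(x;d,\eta)<0$. In statements about the first order, only pairs with $d=0$ are allowed.
\end{definition}

\begin{definition}\label{df}
The problem {\rm (P)} is called second-order

{\rm (i)} KT-invex if for all $x,y\in S$ there is an admissible pair at $x$ with $\Delta f\leqq f(y)-f(x)$;

{\rm (ii)} KT-pseudoinvex-I if $x$ has a descent pair whenever $x,y\in S$ and $f(y)<f(x)$;

{\rm (iii)} KT-pseudoinvex-II if $x$ has a descent pair whenever $x,y\in S$ and $f(y)\le f(x)$.

\noindent
The three first-order invexity properties are obtained by requiring $d=0$.
\end{definition}

These are the definitions of \cite{iva13}. There the second derivatives carry a factor $\omega\geqq0$, which we have absorbed by replacing $d$ with $\sqrt\omega\,d$.

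By the theorem of the alternative \cite[Lemma 1]{iva13}, applied for each critical direction, \emph{a feasible point is a KT point of a given order if and only if it has no descent pair of that order}. By Farkas' lemma, for given $x,y\in S$ the requirement in (i) cannot be met with $d=0$ if and only if some multiplier at $x$ satisfies
\begin{equation}\label{far}
\scalpr{\lambda}{f(y)-f(x)}<0.
\end{equation}

\begin{lemma}\label{all}
Fix the order, first or second.

{\rm (a)} Suppose that every KT point $x$ of this order is the unique minimizer of $\scalpr{\lambda}{f}$ on $S$ for every multiplier $(\lambda,\mu)$ at $x$. Then {\rm (P)} has all three invexity properties of this order.

{\rm (b)} Suppose that $f(y)<f(x)$ for some KT point $x$ of this order and some $y\in S$. Then {\rm (P)} has none of them.
\end{lemma}

\begin{proof}
(a) Let $x,y\in S$. If $x$ has a descent pair $(d,\eta)$, then (ii) and (iii) hold at $x$, and $(td,t^2\eta)$ satisfies (i) for large $t$. Otherwise $x$ is a KT point of the given order. Then (\ref{far}) is impossible, so (i) holds with $d=0$. Uniqueness of the minimizer excludes $f(y)\le f(x)$, so (ii) and (iii) require nothing at $x$.

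(b) Each of the three properties would give a descent pair at $x$.
\end{proof}

Our reductions produce unconstrained problems of two special types.

\begin{definition}
Fix the order. An unconstrained problem is of type A if it has no KT points of this order. It is of type B if it has a KT point $\bar x$ of this order with $|\bar x|<1$ and $f(\bar x)=0$, and $f(y)<0$ for some $y$.
\end{definition}

By Lemma \ref{all}, a problem of type A has all three properties of the given order, and a problem of type B has none.

The classes $\ER$, $\AR$ and $\AER$ consist of the decision problems which reduce in polynomial time to the truth of real sentences $\exists a\,\Phi$, $\forall a\,\Phi$ and $\forall a\,\exists b\,\Phi$, respectively. Here $a,b$ are tuples of variables and $\Phi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. The class $\AR$ consists of the complements of the problems in $\ER$, and $\mathsf{NP}\subseteq\ER\subseteq\AER\subseteq\mathsf{PSPACE}$. A problem is in $\ER$ if and only if its positive instances have real certificates that a Blum-Shub-Smale machine with constants $0,1$ verifies in polynomial time (see \cite[Section 1]{ss24}).

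We use three known results.

\begin{proposition}[Grigoriev and Pasechnik]\label{gp}
Fix $c$. Let $q_1,\ldots,q_c$ be polynomials of degree at most two in $s$ variables. Consider a system of at most $c$ conditions of the form $p(q_1,\ldots,q_c)=0$, $\leqq0$ or $<0$, where each $p$ has degree at most $c$. Its solvability can be decided with $s^{O(1)}$ arithmetic operations and sign tests on the coefficients, and in polynomial time if they are rational. Its solution set has at most $s^{O(1)}$ connected components.
\end{proposition}

For one equation this is \cite[Theorem 1.2, Corollaries 1.4 and 1.6]{gp05}. For a system, replace $p\leqq0$ by $p+t^2=0$ and $p<0$ by $pt^2+1=0$, add the new variables $t$ to the list of the $q_i$, and sum the squares of the equations.

\begin{proposition}\label{etr}
It is $\ER$-hard to decide whether a system
\begin{equation}\label{sys}
\alpha_j(a)\beta_j(a)=\gamma_j(a),\quad j=1,\ldots,J,
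\end{equation}
with rational affine functions $\alpha_j,\beta_j,\gamma_j$ has a solution $a\in\R^k$. This holds even if every solution satisfies $|a|<1$, $|\alpha_j(a)|\leqq1$ and $|\beta_j(a)|\leqq1$ for all $j$.
\end{proposition}

\begin{proof}
Abrahamsen, Adamaszek and Miltzow \cite{aam22} proved that it is $\ER$-complete to decide whether a system of equations $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[1/2,2]$. Impose the range of each $x$ by the equations $u\cdot u=v$ and $(x-1/2)(2-x)=v$ with new variables $u,v$. Write the linear equations as $0\cdot0=\gamma$. At a solution, all $k$ variables and all factors lie in $[-2,2]$. It remains to divide each factor by $2$ and each right-hand side by $4$, and to write the vector of variables as $3ka$.
\end{proof}

\begin{proposition}\label{uetr}
It is $\AER$-hard to decide sentences
\begin{equation}\label{sent}
\forall a\in\R^k\;\exists b\in\R^l:\quad p(a,b)>0,
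\end{equation}
where $p$ is an integer polynomial of bounded degree. If such a sentence is false, then it fails at some $a$ with $|a|<2^{2^\ell}$, where $\ell$ is a fixed polynomial in the length of the sentence.
\end{proposition}

The first claim is due to Schaefer and \v Stefankovi\v c \cite[Proposition 2.6]{ss24}. The second is standard (see also \cite{jkm24}). Indeed, elimination of $b$ describes the set of failing $a$ by polynomials whose number, degrees and bit sizes are singly exponential \cite[Theorem 14.16]{bpr06}. A nonempty set of this kind meets a ball of doubly exponential radius about the origin \cite{br10}.

\section{Recognition of First-Order Invex Problems}\label{s3}

\begin{theorem}\label{th1}
For quadratic problems, deciding any of the three first-order invexity properties is $\AR$-complete, even if $m=0$. If $n+m$ is bounded by a constant, then each of them can be decided in polynomial time.
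\end{theorem}

\begin{proof}
A property fails if and only if there are $x,y\in S$, $\lambda\in\Lambda$ and $\mu\geqq0$ which satisfy (\ref{kt}) and one more condition. For KT-invexity this condition is (\ref{far}). For KT-pseudoinvexity-I it is $f(y)<f(x)$. For KT-pseudoinvexity-II it is $f(y)\leqq f(x)$ together with $\scalpr{e}{f(y)-f(x)}<0$. Hence all three properties are in $\AR$.

Let $n+m$ be bounded. Put $\varphi=(f,g)$ and $\nu=(\lambda,\mu)$. The $s$ stationarity equations in (\ref{kt}) are equivalent to the single equation
\begin{equation}\label{gram}
\sum_{i,j=1}^{n+m}\nu_i\nu_j\scalpr{\nabla\varphi_i(x)}{\nabla\varphi_j(x)}=0.
\end{equation}
Thus the failure of each property is expressed by a bounded number of conditions of degree at most three in the quantities
\[
\nu_i,\quad\varphi_i(x),\quad\varphi_i(y),\quad\scalpr{\nabla\varphi_i(x)}{\nabla\varphi_j(x)}.
\]
These are boundedly many polynomials of degree at most two in $(x,y,\nu)$, so Proposition \ref{gp} applies.

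To prove hardness, take a system from Proposition \ref{etr}. Let $v_0=-e$, and let $v_i$ be obtained from $v_0$ by adding $2k$ to the $i$-th coordinate. The simplex with vertices $v_0,\ldots,v_k$ contains $[-1,1]^k$. For $(a,u,w)\in\R^k\times\R^k\times\R^J$ define
\[
f_i(a,u,w)=\scalpr{v_i-a}{u}+\sum_{j=1}^Jw_j\,[\alpha_j(v_i)\beta_j(a)-\gamma_j(a)],\quad i=0,\ldots,k.
\]
These functions are quadratic. At a KT point, stationarity in $u$ gives $a=\sum_i\lambda_iv_i$. Since $\alpha_j$ is affine, stationarity in $w$ then gives (\ref{sys}). So the problem is of type A if (\ref{sys}) has no solution.

If $a$ is a solution, then $(a,0,0)$ is a KT point, with the barycentric coordinates of $a$ as multiplier, and $f$ vanishes there. We have $f<0$ at $(te,e,0)$ for large $t$. So the problem is of type B.
\end{proof}

\section{Quadratic Problems with Prescribed Second-Order Stationary Points}\label{s4}

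Let $Q=(Q_1,\ldots,Q_q)$ be quadratic forms on $\R^N$. Let $L(a)$ be an $r\times N$ matrix which depends affinely on $a\in\R^k$ and has rank $r$ for every $a$.

\begin{definition}
We call $a\in\R^k$ blocking if there is no $z\in\R^N$ with $L(a)z=0$ and $Q(z)<0$.
\end{definition}

For $x=(a,z,u,v,w)\in\R^k\times\R^N\times\R^N\times\R\times\R$ put
\[
h(x)=\big(L(a)z,\;v-\scalpr{u}{z}\big)\in\R^{r+1}.
\]
Consider the unconstrained problem with the $q+r+1$ quadratic objectives
\begin{equation}\label{core}
\begin{aligned}
f_i(x)&=Q_i(z)+vw+\scalpr{e}{h(x)},&&i=1,\ldots,q,\\
f_{q+j}(x)&=-h_j(x),&&j=1,\ldots,r+1.
\end{aligned}
\end{equation}
The variables $u,v,w$ serve to remove all second-order KT points with $z\ne0$. They cost only one objective.

\begin{lemma}\label{lcore}
{\rm (a)} If $(a,z,u,v,w)$ is a second-order KT point of {\rm (\ref{core})}, then $z=0$ and $a$ is blocking.

{\rm (b)} If $a$ is blocking, then $\bar x=(a,0,0,0,0)$ is a second-order KT point, $f(\bar x)=0$, and $f(y)<0$ for some $y$.
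\end{lemma}

\begin{proof}
(a) We construct a descent pair at every other point $x$. Consider two cases.

1) Let $z\ne0$. Take $d=(0,0,z,|z|^2,-1)$. For $i\leqq q$ we have
\[
\nabla f_i(x)d=w|z|^2-v,\qquad f_i''(x,d)=-2|z|^2<0.
\]

2) Let $z=0$, and let $\zeta$ satisfy $L(a)\zeta=0$ and $Q(\zeta)<0$. Take $d=(0,\zeta,0,\scalpr{u}{\zeta},0)$. For $i\leqq q$ we have
\[
\nabla f_i(x)d=w\scalpr{u}{\zeta},\qquad f_i''(x,d)=2Q_i(\zeta)<0.
\]

In both cases $h$ is constant on the line $x+\R d$, and $\nabla f_i(x)d$ is the same for all $i\leqq q$. So $d$ or $-d$ is critical. The sign does not affect the second derivatives, and we may assume that $d$ is critical. The Jacobian of $h$ with respect to $(z,v)$ has rank $r+1$, so there is $\eta$ with $\nabla h(x)\eta=e$. For the pair $(d,\eps\eta)$ we obtain
\[
\Delta f_i=f_i''(x,d)+\eps\nabla f_i(x)\eta\quad(i\leqq q),\qquad\Delta f_{q+j}=-\eps.
\]
It is a descent pair for small $\eps>0$.

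(b) Suppose that $(d,\eta)$ is a descent pair at $\bar x$, and write $d=(d_a,d_z,d_u,d_v,d_w)$. The gradient of $Q_i(z)+vw$ vanishes at $\bar x$. So criticality means $\nabla h(\bar x)d\geqq0$ and $\scalpr{e}{\nabla h(\bar x)d}\leqq0$. Hence $\nabla h(\bar x)d=0$, that is, $L(a)d_z=0$ and $d_v=0$. Since $f_i+\sum_jf_{q+j}=Q_i(z)+vw$, for every $i\leqq q$ we get
\[
0>\Delta f_i+\sum_{j=1}^{r+1}\Delta f_{q+j}=2Q_i(d_z)+2d_vd_w=2Q_i(d_z).
\]
This is impossible, because $a$ is blocking.

Clearly $f(\bar x)=0$. Choose $z$ with $L(a)z=e$ and put $y=(a,z,0,1,w)$. Then $h(y)=e$, and $f(y)<0$ if $w$ is sufficiently negative.
\end{proof}

\section{Second-Order Invex Problems with Six Objectives}\label{s5}

We now show that three quadratic forms and two linear forms can test any number of equations at once. The quadratic forms force a direction to concentrate on the variables of a single equation, and the linear forms compute the residual of that equation.

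\begin{lemma}\label{three}
Suppose that every solution of {\rm (\ref{sys})} satisfies $|\alpha_j(a)|\leqq1$ and $|\beta_j(a)|\leqq1$ for all $j$. Then one can construct in polynomial time data $Q$, $L$ with $q=3$, $r=2$, $N=2J+3$ whose blocking points are exactly the solutions of {\rm (\ref{sys})}.
\end{lemma}

\begin{proof}
Write $z=(\xi,\zeta,\pi,t)\in\R^J\times\R^J\times\R^2\times\R$. We omit the argument $a$ of $\alpha_j,\beta_j,\gamma_j$. Define
\[
L(a)z=\Big(\sum_{j=1}^J(\zeta_j-\alpha_j\xi_j),\;\;t-\sum_{j=1}^J(\beta_j\zeta_j-\gamma_j\xi_j)\Big).
\]
The columns of $\zeta_1$ and $t$ show that $L(a)$ has rank two. Put $c_j=(1,j)^T$, $\delta=1/(2J+3)$ and $\eps=\delta^2/(8J)$. Consider the symmetric $2\times2$ matrix
\[
G(z)=\sum_{j=1}^J(\xi_j^2+\zeta_j^2)\,c_jc_j^T-\pi\pi^T-\eps t^2I
\]
and the quadratic forms
\[
Q_1=4G_{11}-G_{22},\qquad Q_2=G_{22}+2G_{12},\qquad Q_3=G_{22}-2G_{12}.
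\]

Suppose that $a$ violates the $j$-th equation. Take
\[
\xi_j=1,\quad\zeta_j=\alpha_j,\quad\pi=\sqrt{1+\alpha_j^2}\;c_j,\quad t=\alpha_j\beta_j-\gamma_j\ne0,
\]
and set the other coordinates to zero. Then $L(a)z=0$ and $G(z)=-\eps t^2I$. Hence $Q(z)=-\eps t^2(3,1,1)<0$, and $a$ is not blocking.

Suppose that $a$ is a solution, but $L(a)z=0$ and $Q(z)<0$ for some $z$. Then $G_{22}<-2|G_{12}|$ and $G_{11}<G_{22}/4<0$. Therefore $G_{11}G_{22}>G_{22}^2/4>G_{12}^2$, so $G(z)$ is negative definite. Choose a unit vector $\nu\in\R^2$ orthogonal to $\pi$. From $\scalpr{\nu}{G(z)\nu}<0$ we obtain
\begin{equation}\label{conc}
\sum_{j=1}^J(\xi_j^2+\zeta_j^2)(\nu_1+j\nu_2)^2<\eps t^2.
\end{equation}
At most one index $j$ satisfies $|\nu_1+j\nu_2|<\delta$. Indeed, two such indices would give $|\nu_2|<2\delta$ and $|\nu_1|<(2J+1)\delta$, hence $|\nu_1|+|\nu_2|<1$. So by (\ref{conc}) there is an index $i$ with
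\begin{equation}\label{small}
\sum_{j\ne i}(\xi_j^2+\zeta_j^2)<\frac{\eps t^2}{\delta^2}=\frac{t^2}{8J}.
\end{equation}
On the other hand, $\gamma_j=\alpha_j\beta_j$ and $L(a)z=0$ give
\[
t=\sum_{j=1}^J\beta_j(\zeta_j-\alpha_j\xi_j)=\sum_{j\ne i}(\beta_j-\beta_i)(\zeta_j-\alpha_j\xi_j).
\]
We have $(\beta_j-\beta_i)^2\leqq4$ and $(\zeta_j-\alpha_j\xi_j)^2\leqq2(\xi_j^2+\zeta_j^2)$. The Cauchy-Schwarz inequality yields $t^2\leqq8J\sum_{j\ne i}(\xi_j^2+\zeta_j^2)$, which contradicts (\ref{small}).
\end{proof}

\begin{theorem}\label{th2}
Fix $c\geqq6$. For quadratic problems with $n+m\leqq c$, deciding any of the three second-order invexity properties is $\AR$-complete. Hardness holds for $n=6$, $m=0$.
\end{theorem}

\begin{proof}
As a certificate of failure we take real points $x,y\in S$ which violate Definition \ref{df}. A Blum-Shub-Smale machine checks their feasibility, compares $f(x)$ with $f(y)$, and finds $A(x)$. The required pair $(d,\eta)$ is then described by at most $2c$ inequalities of degree at most two. By Proposition \ref{gp}, the machine verifies in polynomially many steps that they have no solution. So failure is in $\ER$, and each property is in $\AR$.

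For hardness, take a system from Proposition \ref{etr}, apply Lemma \ref{three}, and form the problem (\ref{core}). It has $3+2+1=6$ objectives. By Lemma \ref{lcore}, it is of type A for the second order if the system has no solution, and of type B otherwise.
\end{proof}

The same proof shows that the existence of a second-order KT point of six quadratic objectives is $\ER$-complete, although a given rational point can be tested in polynomial time. We do not know the complexity of the second-order properties for unconstrained problems with $2\leqq n\leqq5$.

The next example separates the two orders without any assumption from complexity theory.

\begin{example}
By {\rm (\ref{gram})} and Proposition \ref{gp}, the set of KT points of a quadratic problem with bounded $n+m$ has at most $s^{O(1)}$ connected components. Now apply Lemma \ref{three} to the system $a_j\cdot a_j=1$, $j=1,\ldots,k$. The problem {\rm (\ref{core})} has six objectives and $s=5k+8$ variables. By Lemma \ref{lcore}, its set of second-order KT points projects onto $\{-1,1\}^k$. So this set has at least $2^{(s-8)/5}$ connected components.
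\end{example}

\section{Second-Order Invex Problems with Arbitrarily Many Objectives}\label{s6}

\begin{theorem}\label{th3}
For quadratic problems, deciding any of the three second-order invexity properties is $\AER$-complete, even if $m=0$.
\end{theorem}

\begin{proof}
Each property in Definition \ref{df} is a sentence $\forall(x,y)\,\exists(d,\eta)\,\Phi$ of polynomial length, so it belongs to $\AER$.

For hardness, take a sentence (\ref{sent}) and put $\tilde p(a,b)=p(2^{2^\ell}a,b)$. If the sentence is true, then for every $a$ there is $b$ with $\tilde p(a,b)>0$. If it is false, then there is no such $b$ for some $a$ with $|a|<1$. By Lemma \ref{lcore}, it suffices to construct $Q$ and $L$ such that $a$ is blocking exactly when there is no such $b$. Then (\ref{core}) is of type A in the first case and of type B in the second.

Using repeated squaring, we compute $\tilde p$ by a straight-line program $P_1,\ldots,P_T$ of polynomial length. Its first terms, the inputs, are $a_1,\ldots,a_k$, $b_1,\ldots,b_l$, $1$, $-1$. Every other term is $P_t=P_{t'}\circ P_{t''}$, where $t',t''<t$ and $\circ$ is addition or multiplication. The last term is $P_T=\tilde p$.

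We describe this program by strict inequalities, as in interval arithmetic. For the inputs, let $y_1,\ldots,y_{k+l}$ be variables, let $y_{k+l+1}=1$, $y_{k+l+2}=-1$, and put $\delta_t=0$. For every other $t$ introduce variables $y_t,\delta_t$. With one more variable $R$, consider the system
\begin{equation}\label{int}
\begin{gathered}
R>1,\qquad y_T>\delta_T,\qquad |y_t|+\delta_t<R\quad\text{for all }t,\\
|y_t-y_{t'}\circ y_{t''}|+R(\delta_{t'}+\delta_{t''})<\delta_t\quad\text{for all non-inputs }t.
\end{gathered}
\end{equation}
Each inequality with an absolute value stands for two inequalities. So (\ref{int}) is a system of strict inequalities of degree at most two.

We claim that $(y_1,\ldots,y_{k+l})=(a,b)$ extends to a solution of (\ref{int}) if and only if $\tilde p(a,b)>0$. If $\tilde p(a,b)>0$, take $y_t=P_t$, $R=2+\max_t|P_t|$, and $\delta_t=\eps(3R)^t$ for the non-inputs, with $\eps>0$ small. Conversely, every solution satisfies $|y_t-P_t|\leqq\delta_t$, by induction on $t$. Indeed, if this holds for $t'$ and $t''$, then $|y_{t'}|<R$ and $|P_{t''}|<R$. So for both operations
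\[
|y_{t'}\circ y_{t''}-P_{t'}\circ P_{t''}|\leqq R(\delta_{t'}+\delta_{t''}),
\]
and the last line of (\ref{int}) completes the step. Hence $\tilde p(a,b)\geqq y_T-\delta_T>0$.

Write the inequalities (\ref{int}) as $\psi_i(z')<0$, where $z'$ collects their variables. Put $z=(z_0,z')$ and define
\[
Q_i(z)=z_0^2\,\psi_i(z'/z_0),\qquad L(a)z=(y_1-a_1z_0,\ldots,y_k-a_kz_0).
\]
The $Q_i$ are quadratic forms and $L(a)$ has rank $k$. One of the forms is $z_0^2-Rz_0$. So $Q(z)<0$ implies $z_0\ne0$, and we may normalize $z_0=1$. By the claim, $a$ is not blocking if and only if $\tilde p(a,b)>0$ for some $b$.
\end{proof}

We can now answer the first question of the Introduction. Fix one of the three invexity properties.

\begin{definition}
A first-order reformulation of a family of problems is a polynomial-time map which assigns to each {\rm (P)} in the family a quadratic problem {\rm (P$'$)}, so that {\rm (P)} has the second-order property if and only if {\rm (P$'$)} has the first-order one.
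\end{definition}

The map need not be a change of variables. It only has to preserve the answer.

\begin{corollary}
{\rm (a)} For every $c$, the quadratic problems with $n+m\leqq c$ have a first-order reformulation.

{\rm (b)} The unconstrained problems with six quadratic objectives have a first-order reformulation with a bounded number of objectives and constraints if and only if $\mathsf P=\ER$. This equality would imply $\mathsf P=\mathsf{NP}$.

{\rm (c)} The family of all unconstrained quadratic problems has a first-order reformulation if and only if $\AER=\AR$. This equality would imply $\ER=\AR$.
\end{corollary}

\begin{proof}
A reformulation is a polynomial-time reduction between the two decision problems. By Theorems \ref{th1}--\ref{th3}, in (a) we reduce a problem in $\AR$ to an $\AR$-complete one. In (b) we reduce an $\AR$-complete problem to a nontrivial problem in $\mathsf P$. In (c) we reduce an $\AER$-complete problem to an $\AR$-complete one.
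\end{proof}

Claim (c) is unchanged if (P$'$) may have polynomial data of any fixed degree, since the first paragraph of the proof of Theorem \ref{th1} applies to such data.

\section{Compact Convex Feasible Sets and Scalar Problems}\label{s7}

A problem of type A is invex because it has no stationary points at all. We show that the difficulty remains when efficient solutions are guaranteed to exist.

Let $f:\R^s\to\R^n$ be quadratic. Let $M$ be $7$ plus the sum of the absolute values of the entries of all Hessians $\nabla^2f_i$. Consider the problem (P$_c$) in the variables $(x,\sigma,\tau)\in\R^s\times\R\times\R$ with the objectives
\[
F_0=-M\sigma\tau-(\tau-\sigma^2),\qquad F_i=f_i(x)-M\sigma\tau+(\tau-\sigma^2),\quad i=1,\ldots,n,
\]
and the constraint functions
\[
g_1=-\sigma,\quad g_2=-\tau,\quad g_3=|x|^2-1-\sigma,\quad g_4=|x|^2+(\sigma-1)^2+(\tau-1)^2-4.
\]
The constraints are convex and do not depend on $f$. The feasible set is compact, and $(0,1,1)$ is a Slater point.

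\begin{theorem}\label{th4}
Fix the order. If the unconstrained problem with objective $f$ is of type A, then {\rm (P$_c$)} has all three invexity properties of this order. If it is of type B, then {\rm (P$_c$)} has none of them. Consequently, the completeness results of Theorems \ref{th1}--\ref{th3} hold for problems with the constraints $g_1,\ldots,g_4$, with seven objectives in the case of Theorem \ref{th2}.
\end{theorem}

\begin{proof}
Let $f$ be of type A. We verify the hypothesis of Lemma \ref{all}(a) at every feasible point. Consider the following cases.

1) Let $\sigma=\tau=0$. Then $|x|\leqq1$ and $g_4<0$. Let $(d,\eta)$ be a descent pair for $f$ at $x$. Put
\[
D=(d,\;2|d|,\;0),\qquad H=(\eta,\;2|\eta|+2|d|^2,\;8|d|^2+\eps),\quad\eps>0.
\]
Then $\nabla F_0D=0$ and $\nabla F_iD=\nabla f_i(x)d\leqq0$. For $j=1,2$ it is clear that $\nabla g_jD\leqq0$ and $\Delta g_j\leqq0$. Moreover,
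\[
\nabla g_3D=2\scalpr{x}{d}-2|d|\leqq0,\qquad\Delta g_3=2\scalpr{x}{\eta}-2|\eta|\leqq0.
\]
Finally, $\Delta F_0=-\eps$ and $\Delta F_i=\Delta f_i+\eps$. So $(D,H)$ is a descent pair for small $\eps$, and $D=0$ if $d=0$.

2) Let $(\sigma,\tau)\ne(0,0)$ and $g_4<0$. For $H=(0,1,2\sigma)$ we have $\nabla g_jH\leqq0$ for $j\leqq3$, and $\nabla F_iH=-M(\tau+2\sigma^2)<0$ for all $i$. So $(0,H)$ is a descent pair.

3) Let $g_4=0$, and let $(\lambda,\mu)$ be a multiplier. Put $t=\sigma+\tau$. From $g_3\leqq0=g_4$ we get $\sigma^2-\sigma+\tau^2-2\tau\geqq1$, so $t>1$. From $g_4=0$ we get $\sigma\leqq3$ and $t-2<3$. Put $\kappa=\sum_{i\geqq1}\lambda_i-\lambda_0\in[-1,1]$. The sum of the stationarity equations for $\sigma$ and $\tau$ is
\[
2\mu_4(t-2)=Mt+\kappa(2\sigma-1)+\mu_1+\mu_2+\mu_3.
\]
Its right-hand side is at least $Mt-5>0$. Hence $t>2$ and
\[
2\mu_4\geqq M+\frac{2M-5}{t-2}\geqq\frac{4M}{3}>M+2.
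\]
The Hessian of $\scalpr{\lambda}{F}$ is block diagonal with respect to $x$ and $(\sigma,\tau)$, and its norm is at most $M+2$. So the Lagrange function $\scalpr{\lambda}{F}+\scalpr{\mu}{g}$ is strictly convex, and our point is its unique global minimizer. By complementarity, it is the unique minimizer of $\scalpr{\lambda}{F}$ on the feasible set.

Thus all KT points of the given order belong to case 3), and Lemma \ref{all}(a) applies.

Now let $f$ be of type B, with the KT point $\bar x$. The points $(\bar x,0,0)$ and $(\bar x,1,1)$ are feasible, and $F(\bar x,1,1)=F(\bar x,0,0)-Me$. Suppose that $D=(d,d_\sigma,d_\tau)$ and $H=(\eta,\eta_\sigma,\eta_\tau)$ form a descent pair at $(\bar x,0,0)$. Criticality gives $d_\tau\geqq0$ and $\nabla f(\bar x)d\leqq-d_\tau e$. If $d_\tau>0$, then $(0,d)$ is a descent pair for $f$ at $\bar x$. If $d_\tau=0$, then $\Delta f_i=\Delta F_i+\Delta F_0<0$, so $(d,\eta)$ is such a pair. Both are impossible. Hence $(\bar x,0,0)$ is a KT point of the given order, and Lemma \ref{all}(b) applies.

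The last claim follows because all our reductions produce problems of type A or B.
\end{proof}

The results carry over to the scalar classes of \cite{iva11,mar85}.

\begin{corollary}
For scalar problems with a linear objective and six quadratic constraints, KT-invexity is decidable in polynomial time and second-order KT-invexity is $\AR$-complete. With arbitrarily many quadratic constraints, they are $\AR$-complete and $\AER$-complete, respectively.
\end{corollary}

\begin{proof}
The upper bounds are contained in Theorems \ref{th1}--\ref{th3}. For the lower bounds, minimize $t$ subject to $f(x)-te\leqq0$. A descent pair $(d,\eta)$ for $f$ at $x$ gives the descent pair $((d,0),(\eta,-\eps))$ at every feasible $(x,t)$, for small $\eps>0$. So the scalar problem has no KT points of the given order if $f$ is of type A.

If $f$ is of type B, then $(\bar x,0)$ is feasible and not optimal, and all constraints are active there. The $x$-components of a descent pair at $(\bar x,0)$ would form a descent pair for $f$ at $\bar x$. So $(\bar x,0)$ is a KT point of the given order. In both cases Lemma \ref{all} completes the proof.
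\end{proof}

\begin{thebibliography}{99}

\bibitem{aam22} M. Abrahamsen, A. Adamaszek, T. Miltzow, The art gallery problem is $\exists\mathbb R$-complete, J. ACM 69 (2022), Article 4.

\bibitem{aopt13} A.A. Ahmadi, A. Olshevsky, P.A. Parrilo, J.N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, Math. Program. 137 (2013) 453--476.

\bibitem{az1} A.A. Ahmadi, J. Zhang, Complexity aspects of local minima and related notions, Adv. Math. 397 (2022) 108119.

\bibitem{az2} A.A. Ahmadi, J. Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, Math. Program. 195 (2022) 783--792.

\bibitem{ara08} M. Arana-Jim\'enez, A. Rufi\'an-Lizana, R. Osuna-G\'omez, G. Ruiz-Garz\'on, Pseudoinvexity, optimality conditions and efficiency in multiobjective problems; duality, Nonlinear Anal. 68 (2008) 24--34.

\bibitem{bar93} A.I. Barvinok, Feasibility testing for systems of real quadratic equations, Discrete Comput. Geom. 10 (1993) 1--13.

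\bibitem{bpr06} S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

\bibitem{br10} S. Basu, M.-F. Roy, Bounding the radii of balls meeting every connected component of semi-algebraic sets, J. Symbolic Comput. 45 (2010) 1270--1279.

\bibitem{ben80} A. Ben-Tal, Second-order and related extremality conditions in nonlinear programming, J. Optim. Theory Appl. 31 (1980) 143--165.

\bibitem{bh19} K. Bestuzheva, H. Hijazi, Invex optimization revisited, J. Global Optim. 74 (2019) 753--782.

\bibitem{gp05} D. Grigoriev, D.V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, Comput. Complexity 14 (2005) 20--52; arXiv:cs/0403008.

\bibitem{iva11} V.I. Ivanov, Second-order Kuhn-Tucker invex constrained problems, J. Global Optim. 50 (2011) 519--529.

\bibitem{iva13} V.I. Ivanov, Optimality conditions in vector optimization, arXiv preprint, November 2013.

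\bibitem{jkm24} P. Jungeblut, L. Kleist, T. Miltzow, The complexity of the Hausdorff distance, Discrete Comput. Geom. 71 (2024) 177--213.

\bibitem{mar85} D.H. Martin, The essence of invexity, J. Optim. Theory Appl. 47 (1985) 65--76.

\bibitem{mk87} K.G. Murty, S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Program. 39 (1987) 117--129.

\bibitem{osu99} R. Osuna-G\'omez, A. Beato-Moreno, A. Rufi\'an-Lizana, Generalized convexity in multiobjective programming, J. Math. Anal. Appl. 233 (1999) 205--220.

\bibitem{osu98} R. Osuna-G\'omez, A. Rufi\'an-Lizana, P. Ruiz-Canales, Invex functions and generalized convexity in multiobjective programming, J. Optim. Theory Appl. 98 (1998) 651--661.

\bibitem{ss24} M. Schaefer, D. \v Stefankovi\v c, Beyond the existential theory of the reals, Theory Comput. Syst. 68 (2024) 195--226; numbering as in arXiv:2210.00571.

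\end{thebibliography}

\end{document}
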